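# How Many Random Laplace Features Does a Semigroup Kernel Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplace features approximate a semigroup kernel on $\mathbb R^d_+$ by sampling from its inverse Laplace transform. For product sampling densities, Yang, Sindhwani, Fan, Avron and Mahoney bounded the number of features needed for uniform error $\epsilon$ on a bounded domain by $O(d\epsilon^{-2}\log\epsilon^{-2})$, under a moment condition. We determine this number on the entire orthant for every density in their setting, up to constant factors in the count and in the accuracy. The answer is an explicit functional of the one-dimensional marginal, and no moment condition is needed. It is $\Theta(\epsilon^{-2}\log d)$ for the Reciprocal-Semigroup kernel, an exponential improvement in the dimension, and $\Theta(\epsilon^{-2}d)$ for the Exponential-Semigroup kernel. In general, the growth in $d$ is sublinear whenever the marginal has a finite mean, and logarithmic exactly when it has an exponential moment.

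## 1. Introduction

An explicit feature map lets a linear method stand in for a kernel method, at a cost governed by the number of features. Rahimi and Recht [11] built such maps for shift-invariant kernels by sampling from the Fourier transform of the kernel. For histograms and other non-negative data, Yang et al. [15] considered kernels of the form $k(\mathbf x,\mathbf z)=\phi(\mathbf x+\mathbf z)$ and introduced *random Laplace features*. Their guarantee is as follows.

**Theorem 1** (Yang et al. [15, Theorem 5]). *Suppose the sampling density is a product of $d$ copies of a density $q$. Suppose also that $L_{q,r}=\mathbb E_{W\sim q}[W^2e^{-2rW}]$ is finite and $L_{q,r}R>\epsilon$. Then $O\big(d\epsilon^{-2}\log(R^2L_{q,r}/\epsilon^2)\big)$ features give, with constant probability, error below $\epsilon$ for all pairs of points in $\{\mathbf x:\|\mathbf x\|_2\le R,\ \min_jx_j\ge r\}$.*

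For Fourier features, the corresponding bound was refined by Sutherland and Schneider [13]. Sriperumbudur and Szabó [12] removed the factor $\log(1/\epsilon)$, and their count remains linear in $d$. For Laplace features, Mukuta et al. [10] reduced the cost of evaluating the map by using structured matrices.

Two further bounds follow from standard theory, and we regard them as known. First, the functions $\mathbf w\mapsto e^{-\sigma^T\mathbf w}$ form a VC-subgraph class of dimension $O(d)$. Hence $O(d\epsilon^{-2})$ features suffice on the whole orthant [14, Sections 2.6 and 2.14]. This is the best general guarantee we know of. Second, for bounded weights and inputs in an $\ell_1$ ball, Rademacher bounds for linear classes [8] give a count logarithmic in $d$ but quadratic in the radius. Neither argument says how many features a given kernel requires.

This paper answers that question. Our contributions are the following.

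- We define an explicit number $N=N(q,d,\epsilon)$ and prove that $\lceil N\rceil$ features have expected uniform error of order exactly $\epsilon$ on $\mathbb R^d_+$. The upper bound holds for every $q$ with a universal constant.
- We characterize the densities for which $N$ is sublinear in $d$ and those for which it is logarithmic. Power-law tails give the intermediate rates in Table 1.
- We obtain the order of the error, for all dimensions and all numbers of features, for both kernels studied in [15]. For the Reciprocal-Semigroup kernel in high dimension, no feature map of any kind can save more than a factor $O(\log(1/\epsilon))$.

| Marginal $q$ | Features necessary and sufficient |
|---|---|
| Exponential (Reciprocal-Semigroup kernel) | $\epsilon^{-2}\log(ed)$ |
| Any density with an exponential moment | $\epsilon^{-2}\log(ed)$ |
| Tail of order $w^{-\alpha}$, $\alpha>2$ | $\epsilon^{-2}\log(ed)+d^{1/\alpha}\epsilon^{-1-1/\alpha}$ |
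| Tail of order $w^{-\alpha}$, $1<\alpha<2$ | $d^{2-\alpha}\epsilon^{-2}+d^{1/\alpha}\epsilon^{-1-1/\alpha}$ |
| Tail of order $w^{-\alpha}$, $0<\alpha<1$ | $d\epsilon^{-2}$ |
| Lévy (Exponential-Semigroup kernel) | $d\epsilon^{-2}$ |

Table 1. Order of the number of random Laplace features for expected error $\epsilon$ on all of $\mathbb R^d_+$. The entries hold for all $d$ and all $\epsilon$ below a threshold. The threshold and the implied constants depend only on $q$.

## 2. Semigroup Kernels and Their Feature Maps

The construction rests on the following representation.

**Theorem 2** (Berg et al. [2]). *Let $\phi$ be bounded and continuous on $\mathbb R^d_+$. The kernel $\phi(\mathbf x+\mathbf z)$ is positive definite precisely when $\phi$ is the Laplace transform of a finite non-negative measure on $\mathbb R^d_+$.*

As in [15], we take this measure to have density $p(\mathbf w)=\prod_{j=1}^dq(w_j)$, where $q$ is a probability density on $(0,\infty)$. We assume nothing else about $q$. The algorithm of [15], which we leave unchanged, draws $\mathbf w_1,\dots,\mathbf w_s$ independently from $p$ and returns
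$$\hat\Psi(\mathbf x)=s^{-1/2}\big[e^{-\mathbf x^T\mathbf w_1},\dots,e^{-\mathbf x^T\mathbf w_s}\big].$$
Its uniform error is
$$\mathcal E_s=\sup_{\mathbf x,\mathbf z\in\mathbb R^d_+}\big|\langle\hat\Psi(\mathbf x),\hat\Psi(\mathbf z)\rangle-k(\mathbf x,\mathbf z)\big|=\sup_{\sigma\in\mathbb R^d_+}\Big|\frac1s\sum_{i=1}^se^{-\sigma^T\mathbf w_i}-\phi(\sigma)\Big|.$$
The law of $\mathcal E_s$ does not change when the weights are rescaled, so bandwidth parameters play no role.

## 3. Uniform Convergence of Random Laplace Features

We first define the feature count, then state the main theorem, and then evaluate the count in specific cases. All proofs are in Appendix A.

Let $W\sim q$. For $t\in(0,\infty]$, put $Y_t=\min(1,tW)$ and
$$\tau(t)=\mathbb P[tW\ge1],\qquad v(t)=\mathbb EY_t^2,\qquad h(t)=\mathbb EY_t .$$
These functions are continuous and nondecreasing, run from $0$ to $1$, and satisfy $\tau\le v\le h$. Let
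$$n(t)=\min\{d,1/h(t)\},\qquad \ell(t)=\log\big(ed/n(t)\big).$$
Roughly, $n(t)$ coordinates of $\sigma$ can equal $t$ before $\phi(\sigma)$ becomes small, and $n(t)\ell(t)$ is the entropy of the choice of these coordinates.

For $\epsilon\in(0,1/2]$, let $t_0$ be the smallest $t$ with $\tau(t)=\epsilon/d$. Define
$$G=\sup_{t\ge t_0}n(t)^2\ell(t)v(t),\qquad J=\sup_{t\ge t_0}\frac{n(t)\ell(t)}{\log\Big(e+\dfrac{\epsilon}{n(t)\tau(t)}\Big)},\qquad N=\frac G{\epsilon^2}+\frac J\epsilon. \tag{1}$$
The function $x\log(ed/x)$ increases on $(0,d]$, and $nv\le nh\le1$. Together with the limit $t\to\infty$, this gives
$$\log(ed)\le n\ell\le d,\qquad \log(ed)\le G\le d,\qquad J\le d. \tag{2}$$
Finally, let $\rho=\operatorname{Var}(e^{-W/w_*})>0$, where $w_*$ is a median of $W$. This number depends only on $q$.

**Theorem 3.** *There are universal constants $C,c>0$ such that the following holds for every density $q$, every $d\ge1$ and every $\epsilon\in(0,1/2]$.*

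*(a) If $s\ge N$, then $\mathbb E\mathcal E_s\le C\epsilon$, and for all $u>0$,*
$$\mathbb P\big[\mathcal E_s\ge C\epsilon+u\big]\le e^{-2su^2}.$$

*(b) If $s\le2N$, then $\mathbb E\mathcal E_s\ge c\rho^3\epsilon$. If moreover $N\ge54\,\epsilon^{-2}\log(ed)$, then $\mathbb E\mathcal E_s\ge c\epsilon$.*

Some dependence on $q$ in (b) is unavoidable, because $\mathcal E_s\le\delta$ when $q$ is supported in $[1,1+\delta]$.

The term $G$ accounts for Gaussian fluctuations. The term $J$ accounts for rare large weights, each of which allows one coordinate of the input to suppress one feature. A similar pair of regimes appears in the local Glivenko–Cantelli problem, posed by Cohen and Kontorovich [5] and solved for product measures by Blanchard and Voráček [3]. That problem concerns the largest deviation of a single coordinate mean. Here the supremum is over nonlinear functions of all the coordinates.

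The next lemma describes when the linear dependence on $d$ can be improved.

**Lemma 4.** *Fix $q$.*

*(a) For each fixed $\epsilon$, we have $N=o(d)$ as $d\to\infty$ if and only if $w\,\mathbb P[W\ge w]=o(\mathbb E\min(W,w))$ as $w\to\infty$. This holds whenever $\mathbb EW<\infty$.*

*(b) If $\mathbb Ee^{aW}<\infty$ for some $a>0$, then $N\le C_q\epsilon^{-2}\log(ed)$ for all $d$ and $\epsilon$. Conversely, if $N=O(\log d)$ for one fixed $\epsilon$, then $\mathbb Ee^{aW}<\infty$ for some $a>0$.*

The condition in (a) is the classical criterion for sums of copies of $W$ to obey a weak law of large numbers after normalization [6, Section VII.7].

**Lemma 5.** *Suppose $\mathbb P[W\ge w]\asymp w^{-\alpha}$ for $w\ge1$, where $\alpha>0$ and $\alpha\ne1,2$. Then $N$ has the order listed in Table 1, with constants depending only on $q$.*

We turn to the two kernels of [15]. For the Exponential-Semigroup kernel, Theorem 1 does not apply at the boundary of the orthant, and [15] shifts the inputs. No shift is needed, but the factor $d$ is necessary even on a very small cube.

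**Lemma 6.** *Let $k(\mathbf x,\mathbf z)=\exp(-\beta\sum_j\sqrt{x_j+z_j})$ with $\beta>0$. For all $s$ and $d$, with universal constants,*
$$\mathbb E\mathcal E_s\asymp\min\big\{1,\sqrt{d/s}\big\}.$$
*The lower bound persists if the inputs are restricted to $[0,(\beta d)^{-2}]^d$.*

For the Reciprocal-Semigroup kernel, $\log(ed)$ takes the place of $d$.

**Lemma 7.** *Let $k(\mathbf x,\mathbf z)=\prod_j\lambda/(x_j+z_j+\lambda)$ with $\lambda>0$. For all $s$ and $d$, with universal constants,*
$$\mathbb E\mathcal E_s\asymp\min\big\{1,\sqrt{\log(ed)/s}\big\}.$$
*If $d^{-1/2}\le\epsilon<1/48$, then every map $\Psi:\mathbb R^d_+\to\mathbb R^s$ whose inner products approximate $k$ uniformly within $\epsilon$ satisfies $s+1\ge c\log d/(\epsilon^2\log(1/\epsilon))$.*

The last assertion is a direct application of a rank bound of Alon [1].

## 4. Conclusions

The number of random Laplace features needed on the orthant is governed by the one-dimensional marginal through (1). The two standard semigroup kernels lie at opposite ends of the possible range. It remains open to find an equally explicit count for sampling densities with dependent coordinates, and to decide whether other feature maps can save the factor $\log(1/\epsilon)$ in Lemma 7.

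## A. Technical Details

In A.1 and A.2, the constants $C,c$ are universal and may change from line to line. We write $P$ for expectation under $p$ and $P_s$ for the average over $\mathbf w_1,\dots,\mathbf w_s$. The $\xi_i$ are independent uniform signs. Besides symmetrization and the bounded differences inequality, we use the following standard facts [4, 9].

- *Contraction.* If $\psi$ is 1-Lipschitz and $A\subset\mathbb R^s$, then $\mathbb E\sup_{a\in A}\sum_i\xi_i\psi(a_i)\le\mathbb E\sup_{a\in A}\sum_i\xi_ia_i$.
- *Lévy's inequality.* Partial sums $S_1,\dots,S_s$ of independent symmetric variables satisfy $\mathbb P[\max_i|S_i|>x]\le2\mathbb P[|S_s|>x]$. The same holds for Brownian motion.
- *Sudakov–Fernique.* If the increments of one centered Gaussian process are bounded in $L_2$ by those of another, then its expected maximum is no larger.
- *Paley–Zygmund.* For $V\ge0$ and $a\in(0,1)$, we have $\mathbb P[V\ge a\mathbb EV]\ge(1-a)^2(\mathbb EV)^2/\mathbb EV^2$.

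### A.1. Proof of Theorem 3(a)

Assume $s\ge N$. Changing one $\mathbf w_i$ changes $\mathcal E_s$ by at most $1/s$, so the tail bound follows from the bound on the expectation.

We first reduce to hinge functions of a sum over coordinates. Contraction then handles the inputs where this sum has bounded mean. Extending that argument directly to the whole orthant would lose a factor $\log(1/\epsilon)$ in the error. We avoid the loss by splitting the coordinates into three types.

The following estimate is used in both parts of the theorem.

**Lemma 8.** *Let $s\ge N$ and $t\in[t_0,\infty]$. Write $n,\ell,v$ for the values at $t$, and put $\theta=n\ell/(2s\epsilon)$. Then*
$$\theta^2v\le\frac{\ell}{4s},\qquad \mathbb E\cosh(\theta Y_t)\le1+\frac\ell s.$$

*Proof.* The first inequality follows from $n^2\ell v\le G\le s\epsilon^2$.

For $1\le x\le\theta$, let $t'=t\theta/x\ge t$, so that $\mathbb P[\theta Y_t\ge x]=\tau(t')$. Since $h(t')\le(\theta/x)h(t)$, we have $n(t')\ge nx/\theta$. Also $\ell(t')\ge\ell$. As $J\le s\epsilon$,
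$$\log\Big(e+\frac{\epsilon}{n(t')\tau(t')}\Big)\ge\frac{n(t')\ell(t')}{s\epsilon}\ge2x.$$
Using $e^{2x}-e\ge e^{2x}/2$ and $n(t')\ge n/\theta$, we obtain
$$\mathbb P[\theta Y_t\ge x]\le\frac{2\epsilon\theta}{n}e^{-2x}=\frac\ell se^{-2x}.$$
This also holds for $x>\theta$, where the probability is zero. Integration gives $\mathbb E[e^{\theta Y_t};\theta Y_t\ge1]\le(2/e)\ell/s$. Since $\cosh x-1\le x^2$ on $[0,1]$ and $1/4+2/e<1$, the lemma follows. ∎

**Step 1: reduction to hinge functions.** For $w>0$ and $t\in[0,\infty]$, set $\bar w=\min(w,1/t_0)$ and $y_t(w)=\min(1,t\bar w)$. Then
$$y_t(W)=Y_t\quad(t\ge t_0),\qquad y_t=(t/t_0)\,y_{t_0}\quad(t\le t_0). \tag{3}$$
Let $\bar h(t)=\mathbb Ey_t(W)$ and $\bar v(t)=\mathbb Ey_t(W)^2$. For $\sigma\in[0,\infty]^d$, define
$$S_\sigma(\mathbf w)=\sum_jy_{\sigma_j}(w_j),\qquad m(\sigma)=PS_\sigma,\qquad g_\sigma=(1-S_\sigma)_+ ,$$
and let $T_M=\{\sigma:m(\sigma)\le M\}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, independence gives
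$$Pg_\sigma\le Pe^{-S_\sigma}\le e^{-m(\sigma)/2}. \tag{4}$$

For a set $T\subset[0,\infty]^d$ containing $0$, write
$$\mathcal D(T)=\mathbb E\sup_{\sigma\in T}|(P_s-P)g_\sigma|,\qquad \mathcal R(T)=\mathbb E\sup_{\sigma\in T}\frac1s\sum_i\xi_ig_\sigma(\mathbf w_i).$$
The function $g_0$ is constant, so both one-sided suprema of $(P_s-P)g_\sigma$ are non-negative. Symmetrization and $s^{-1/2}\le\epsilon$ therefore give
$$\mathcal D(T)\le4\mathcal R(T),\qquad\mathcal R(T)\le2\mathcal D(T)+\epsilon. \tag{5}$$

A vector $\mathbf w\sim p$ differs from its coordinatewise truncation $\bar{\mathbf w}$ with probability at most $d\tau(t_0)=\epsilon$. For finite $\sigma$ we have $g_\sigma(\mathbf w)=(1-\sigma^T\bar{\mathbf w})_+$, and hence
$$e^{-\sigma^T\bar{\mathbf w}}=\int_0^\infty g_{\sigma/a}(\mathbf w)\,ae^{-a}\,da.$$
As $ae^{-a}$ is a probability density,
$$\mathbb E\mathcal E_s\le2\epsilon+\mathcal D([0,\infty]^d). \tag{6}$$

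**Step 2: additive processes.** Let $B_1,\dots,B_d$ be independent Gaussian white noises on $(0,\infty)$ with control measure $q(w)dw$. Consider the processes
$$Z^{\rm R}_j(t)=\frac1s\sum_i\xi_iy_t(w_{ij}),\qquad Z^{\rm G}_j(t)=\int y_t\,dB_j ,$$
taking separable versions of the latter.

**Lemma 9.** *Let $(Z_j,a)$ be either $(Z_j^{\rm R},4\epsilon)$ or $(Z_j^{\rm G},\sqrt G)$. For all $M\ge0$,*
$$\mathbb E\sup_{\sigma\in T_M}\sum_j|Z_j(\sigma_j)|\le6a(M+1).$$

*Proof.* Let $t\ge t_0$ and $u\ge2$. In both cases,
$$\mathbb P\big[|Z_j(t)|>ua/n(t)\big]\le2e^{-u\ell(t)}.$$
For $Z^{\rm R}_j$, Lemma 8 and Chernoff's method give the bound $2e^{\ell-2u\ell}$. For $Z^{\rm G}_j$, the variance is $v\le G/(n^2\ell)$, which gives $2e^{-u^2\ell/2}$.

For $t'\le t$, the ratio $y_{t'}/y_t$ is a nondecreasing function of $w$ with values in $[0,1]$. Thus $y_{t'}$ is an average of functions $y_t\mathbf 1_H$, where $H$ ranges over upper half-lines, possibly empty. In the first case, $Z_j(t')$ is then an average of partial sums of $Z_j(t)$, with the terms ordered by decreasing $w_{ij}$. In the second case, it is an average of values of a time-changed Brownian motion ending at $Z_j(t)$. Lévy's inequality, applied conditionally on the weights in the first case, yields
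$$\mathbb P\Big[\sup_{t'\le t}|Z_j(t')|>ua/n(t)\Big]\le4e^{-u\ell(t)}. \tag{7}$$

Put $V_j=\sup_{t\ge t_0}\big(|Z_j(t)|-4a/n(t)\big)_+$. Partition $[t_0,\infty]$ into the sets
$$I_\nu=\{t\ge t_0:2^{-\nu-1}<n(t)/d\le2^{-\nu}\},\qquad\nu\ge0.$$
For nonempty $I_\nu$, let $n_\nu=n(\sup I_\nu)$. Then $n_\nu\le2^{-\nu}d$, and $n(t)\le2n_\nu$ on $I_\nu$. Integrating (7) at $t=\sup I_\nu$ over $u\ge2$ gives
$$\mathbb EV_j\le\sum_\nu\frac{4a}{n_\nu}\Big(\frac{n_\nu}{ed}\Big)^2\le\frac{2a}d.$$
For $t\ge t_0$ we have $|Z_j(t)|\le4a(\bar h(t)+1/d)+V_j$. By (3), this extends to $t<t_0$. Now sum over $j$. ∎

Contraction, Lemma 9 and (5) give
$$\mathcal D(T_3)\le C\epsilon. \tag{8}$$

**Step 3: a Gaussian bound on the whole orthant.** Let $X_\sigma$ be the centered Gaussian process with covariance $P(g_\sigma g_{\sigma'})$.

**Lemma 10.** *Every finite nonempty $F\subset[0,\infty]^d$ satisfies $\mathbb E\max_{\sigma\in F}X_\sigma\le C\sqrt G$.*

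*Proof.* For integers $\nu\ge0$, let $F_\nu=\{\sigma\in F:\nu\le m(\sigma)<\nu+1\}$. Fix $\sigma,\sigma'\in F_\nu$. Put $\Delta_j=y_{\sigma_j}(w_j)-y_{\sigma'_j}(w_j)$, $\Delta=\sum_j\Delta_j$ and $\delta^2=\sum_jP\Delta_j^2$. Both hinge functions vanish unless $\min(S_\sigma,S_{\sigma'})<1$, so
$$(g_\sigma-g_{\sigma'})^2\le e\,\Delta^2\,(e^{-S_\sigma}+e^{-S_{\sigma'}}).$$

Let $Q$ be the probability measure whose density with respect to $P$ is proportional to $e^{-S_\sigma}$. It is a product measure with factor densities $f_j=e^{-y_{\sigma_j}}/Pe^{-y_{\sigma_j}}$. These satisfy $f_j\le e$ and $P(f_j-1)^2\le e^2\bar h(\sigma_j)$. Hence $\operatorname{Var}_Q\Delta\le e\delta^2$, and Cauchy–Schwarz gives
$$|Q\Delta-P\Delta|=\Big|\sum_jP[(f_j-1)\Delta_j]\Big|\le e\sqrt{\nu+1}\,\delta.$$
The same holds for the measure tilted by $e^{-S_{\sigma'}}$. Since $P\Delta=m(\sigma)-m(\sigma')$, inequality (4) now gives
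$$P(g_\sigma-g_{\sigma'})^2\le C(\nu+1)e^{-\nu/2}\big[\delta^2+(m(\sigma)-m(\sigma'))^2\big].$$

The bracket is the squared $L_2$ increment of the process $\sum_jZ^{\rm G}_j(\sigma_j)+(m(\sigma)-\nu)\gamma$, where $\gamma$ is an independent standard normal. By Sudakov–Fernique, Lemma 9 and $G\ge1$,
$$\mathbb E\max_{F_\nu}X_\sigma\le C(\nu+1)^{3/2}e^{-\nu/4}\sqrt G.$$
For any fixed $\sigma^0\in F_\nu$, we have $(\max_{F_\nu}X_\sigma)_+\le\max_{F_\nu}(X_\sigma-X_{\sigma^0})+|X_{\sigma^0}|$, and $\mathbb E|X_{\sigma^0}|\le e^{-\nu/4}$ by (4). So the last display also holds for the positive part of the maximum. Summing over the nonempty $F_\nu$ proves the lemma. ∎

We transfer this bound to the sample by comparing the empirical and population metrics, a device familiar from Giné and Zinn [7]. Let
$$\Lambda=\max_{\sigma,\sigma'\in F}(P_s-2P)(g_\sigma-g_{\sigma'})^2\ge0.$$
From $e^x\le1+2x$ on $[0,1]$ we get $\mathbb Ee^{s\Lambda}\le|F|^2$, and so $\mathbb E\Lambda\le2\log|F|/s$.

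Let $\gamma_i$ and $\gamma_\sigma$ be independent standard normals. Given the sample, the increments of $s^{-1/2}\sum_i\gamma_ig_\sigma(\mathbf w_i)$ are bounded in $L_2$ by those of $\sqrt2X_\sigma+\sqrt{\Lambda/2}\,\gamma_\sigma$. The latter process has expected maximum at most $C\sqrt G+\sqrt{\Lambda\log|F|}$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average, so
$$\mathcal R(F)\le C\Big(\sqrt{G/s}+\frac{\log|F|}s\Big). \tag{9}$$

**Step 4: three types of coordinates.** Cover $[0,\infty]$ by
$$A_1=\{t:\bar h(t)\le1/d\},\qquad A_2=\{t:\bar v(t)\le\sqrt\epsilon\,\bar h(t)\},\qquad A_3=\{0\}\cup(A_1\cup A_2)^c.$$
Each set contains $0$. Every $\sigma$ is a sum of three vectors $\sigma^i\in A_i^d$ with disjoint supports, and
$$g_\sigma=(g_{\sigma^1}+g_{\sigma^2}+g_{\sigma^3}-2)_+.$$
Contraction gives $\mathcal R([0,\infty]^d)\le\sum_i\mathcal R(A_i^d)$. By (5) and (6), it remains to show $\mathcal D(A_i^d)\le C\epsilon$ for $i=1,2,3$.

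We use a pruning observation. Let $M\ge1$, and suppose $Pg_\sigma\le\eta$ for all $\sigma\in A_i^d$ with $M-1<m(\sigma)\le M$. Then
$$\mathcal D(A_i^d)\le\mathcal D(A_i^d\cap T_M)+\eta. \tag{10}$$
Indeed, if $m(\sigma)>M$, set coordinates to zero one at a time until reaching $\tilde\sigma$ with $M-1<m(\tilde\sigma)\le M$. Then $0\le g_\sigma\le g_{\tilde\sigma}$, so $|(P_s-P)g_\sigma|\le|(P_s-P)g_{\tilde\sigma}|+\eta$.

*Type 1.* Here $A_1^d\subset T_1$, so (8) applies.

*Type 2.* Let $\sigma\in A_2^d$ with $2<m(\sigma)\le3$. Then $\sum_j\bar v(\sigma_j)\le3\sqrt\epsilon$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$Pg_\sigma\le\mathbb P[S_\sigma\le m(\sigma)-1]\le e^{-1/(6\sqrt\epsilon)}\le72\epsilon.$$
Now apply (10) with $M=3$, and then (8).

*Type 3.* We may assume $A_3\ne\{0\}$. Let $t\in A_3\setminus\{0\}$ and $t'=\max(t,t_0)$. Then $h(t')\ge\bar h(t)>1/d$, and (3) shows that $\bar v(t)/\bar h(t)^2=n(t')^2v(t')$. Since $t\notin A_2$,
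$$\frac{\log(ed\,\bar h(t))}{\bar h(t)}\le\frac{n(t')^2v(t')\ell(t')}{\sqrt\epsilon}\le\frac G{\sqrt\epsilon}.$$
Consequently $K=\sup_{t\in A_3\setminus\{0\}}1/\bar h(t)$ lies in $[1,d]$ and satisfies $K\log(ed/K)\le G/\sqrt\epsilon$.

Take $M=1+2\log(1/\epsilon)$. By (4), inequality (10) holds with $\eta=\epsilon$. Each $\sigma\in A_3^d\cap T_M$ has at most $r=\min(d,\lfloor MK\rfloor)$ nonzero coordinates.

Let $L=\lceil r/\epsilon\rceil$, and choose $0=b_0<\dots<b_L=\infty$ with $\bar h(b_i)=i/L$. Given $\sigma\in A_3^d\cap T_M$, choose a set $I$ of $r$ coordinates containing its support. For $j\in I$, choose $i_j$ with $b_{i_j}\le\sigma_j\le b_{i_j+1}$. Let $\sigma^-$ and $\sigma^+$ have entries $b_{i_j}$ and $b_{i_j+1}$ on $I$, respectively, and zero elsewhere. Then
$$g_{\sigma^+}\le g_\sigma\le g_{\sigma^-},\qquad P(g_{\sigma^-}-g_{\sigma^+})\le r/L\le\epsilon.$$
If $F$ consists of $0$ and all these vectors $\sigma^\pm$, it follows that $\mathcal D(A_3^d)\le\mathcal D(F)+2\epsilon$.

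Since $\sum_{j\in I}i_j\le ML\le2Mr/\epsilon$, the number of pairs $(\sigma^-,\sigma^+)$ is at most
$$\binom dr\binom{\lfloor ML\rfloor+r}{r}\le\Big(\frac{ed}r\Big)^r\big(e(1+2M/\epsilon)\big)^r.$$
Considering $r\le K$ and $r>K$ separately shows that $r\log(ed/r)\le MK\log(ed/K)$. Therefore
$$\log|F|\le CG\epsilon^{-1/2}\log^2(e/\epsilon)\le CG/\epsilon\le Cs\epsilon.$$
By (9) and (5), $\mathcal D(F)\le C\epsilon$. This proves part (a). ∎

### A.2. Proof of Theorem 3(b)

We construct a bad input by inspecting each column of the matrix $(w_{ij})$ separately. For a finite $t>0$, let $U=1-e^{-tW}$ and $\mu=\mathbb EU$. Note that $(1-1/e)Y_t\le U\le Y_t$. Given independent copies $W_1,\dots,W_s$ of $W$, let $\hat\mu$ be the average of the corresponding copies of $U$. We abbreviate $n=n(t)$, and likewise for $\ell,v,h,\tau$.

**Lemma 11.** *Let $\mathcal A$ be a permutation-invariant event determined by $W_1,\dots,W_s$. Suppose $\mathbb P[\mathcal A]\ge\alpha n/d$ and $\mathbb E[\hat\mu-\mu\mid\mathcal A]\ge\eta/n$, where $\alpha\in(0,1/2]$ and $\eta\in(0,1]$. Then $\mathbb E\mathcal E_s\ge\alpha\eta/4$, even if the supremum is restricted to $\sigma\in\{0,t\}^d$.*

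*Proof.* Let $\chi_j$ be the indicator that column $j$ lies in $\mathcal A$, multiplied by an independent Bernoulli variable chosen so that $\mathbb E\chi_j=\alpha n/d$. Put $\sigma_j=t\chi_j$.

The columns are independent, so $\mathbb E\phi(\sigma)=a^d$ with $a=1-\alpha n\mu/d\ge1-1/(2d)$. In particular $a^d\ge1/2$. Write $\hat\mu_j$ for the value of $\hat\mu$ on column $j$. By permutation invariance, for each $i$,
$$\mathbb Ee^{-\sigma_jw_{ij}}=1-\mathbb E[\chi_j\hat\mu_j]\le a-\alpha\eta/d\le a(1-\alpha\eta/d).$$
Independence of the columns now gives $\mathbb Ee^{-\sigma^T\mathbf w_i}\le a^de^{-\alpha\eta}$. Hence $\mathbb E\mathcal E_s\ge a^d(1-e^{-\alpha\eta})\ge\alpha\eta/4$. ∎

**Lemma 12.** *Let $s\ge N$, $t_0\le t<\infty$ and $\kappa\in(0,1]$. If $n^2\ell\operatorname{Var}U\ge4\kappa s\epsilon^2$, then $\mathbb E\mathcal E_s\ge c\kappa^3\epsilon$, even if the supremum is restricted to $\sigma\in\{0,t\}^d$.*

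*Proof.* Take $\theta$ as in Lemma 8. Put $V=\theta(U-\mu)$ and $\Sigma=s\theta(\hat\mu-\mu)$, so that $\Sigma$ is a sum of $s$ independent copies of $V$. The hypothesis says that $s\,\mathbb EV^2\ge\kappa\ell$.

By Lemma 8 and (2), $\theta^2v\le1/4$. Thus $\mathbb EV^2\le1/4$ and $V\ge-\theta\sqrt v\ge-1/2$. Since $e^x\ge1+x+x^2/4$ for $x\ge-1/2$,
$$\mathbb Ee^{\Sigma/4}\ge(1+\mathbb EV^2/64)^s\ge e^{\kappa\ell/128}.$$

If $U'$ is an independent copy of $U$, then $|U-U'|\le\max(U,U')$. Jensen's inequality and Lemma 8 give
$$\mathbb Ee^V\le\mathbb E\cosh\big(\theta(U-U')\big)\le1+2\ell/s.$$
Hence $\mathbb Ee^{\Sigma/2}\le(\mathbb Ee^\Sigma)^{1/2}\le e^\ell$.

Apply Paley–Zygmund to $e^{\Sigma/4}$ with $a=e^{-\kappa/256}$. As $\ell\ge1$,
$$\mathbb P[\Sigma\ge\kappa\ell/64]\ge c\kappa^2e^{-\ell}=c\kappa^2\frac n{ed}.$$
On this event $\hat\mu-\mu=2\epsilon\Sigma/(n\ell)\ge\kappa\epsilon/(32n)$, so Lemma 11 applies. ∎

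The quantity $\mathbb E\mathcal E_s$ is nonincreasing in $s$, because a sample mean is the average of its leave-one-out means. The quantity $s\,\mathbb E\mathcal E_s$ is nondecreasing, by Jensen's inequality. It therefore suffices to prove the lower bound for a single $s\ge N/18$; it then holds for all $s\le2N$ with a loss of at most a factor $36$.

**Case 1: $\epsilon J<8G$.** Then $N\le9G/\epsilon^2$. Take $s=\lceil N\rceil\le10G/\epsilon^2$, and let
$$G'=\sup_{t_0\le t<\infty}n^2\ell\operatorname{Var}U.$$
From $\operatorname{Var}U\ge v/3-h^2$ and $nh\le1$, we get $G'\ge G/3-\log(ed)$. The point $t=1/w_*$ has $\tau(t)=1/2$, so it is admissible, and (2) gives $G'\ge\rho\log(ed)$.

Thus $G'\ge G/6$ if $G\ge6\log(ed)$, and $G'\ge\rho G/6$ in any case. The first alternative holds whenever $N\ge54\epsilon^{-2}\log(ed)$. Lemma 12 applies at a suitable $t$, with $\kappa=1/400$ or $\kappa=\rho/400$ respectively.

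**Case 2: $\epsilon J\ge8G$.** Then $N\le9J/(8\epsilon)$ and $J\ge16\log(ed)$. Write $x=\epsilon/(n\tau)$ and $\Lambda=\log(e+x)$, and choose a finite $t\ge t_0$ with $n\ell/\Lambda\ge J/2$. This choice has three consequences.

- Since $n\ell\ge8\log(ed)$, we have $n\ge8$ and $\mu\le h\le1/8$.
- Since $n\ell/\Lambda\ge4G/\epsilon\ge4n^2\ell\tau/\epsilon$, we have $x\ge4$.
- Since $\tau\ge\epsilon/d$, we have $x\le d/n$.

Let $r=\lfloor n/\epsilon\rfloor$, $b=\max(1,\lfloor\ell/(2\Lambda)\rfloor)$ and $s=br$. Then $s\ge n\ell/(8\epsilon\Lambda)\ge N/18$.

Let $B$ count the indices $i\le s$ with $tW_i\ge1$. Split the indices into $b$ groups of size $r$. Because $1/(2x)\le r\tau\le1/4$,
$$\mathbb P[B\ge b]\ge\big(1-(1-\tau)^r\big)^b\ge(4x)^{-b}\ge\frac n{4d}.$$
For $b=1$, the last step uses $x\le d/n$. For $b>1$, it uses $(4x)^b\le e^{2\Lambda b}\le e^\ell$.

Let $\mu_1$ and $\mu_0$ be the conditional means of $U$ given $tW\ge1$ and $tW<1$. Then $\mu_1\ge1-1/e$ and $\mu_0\le\mu\le1/8$. On the event $B\ge b$,
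$$\mathbb E[\hat\mu-\mu\mid B]=(\mu_1-\mu_0)\Big(\frac Bs-\tau\Big)\ge\frac12\Big(\frac\epsilon n-\frac\epsilon{4n}\Big)=\frac{3\epsilon}{8n}.$$
Lemma 11 gives $\mathbb E\mathcal E_s\ge3\epsilon/128$. ∎

### A.3. Proof of Lemma 4

In A.3 and A.4, implied constants may depend on $q$. Rescale so that $w_*=1$. Then $t_0\le1$. For $t\ge1$ we have $n(t)\le2$, so these $t$ contribute at most $4\log(ed)$ to $G$ and to $J$. For $t\ge t_0$ we have $\epsilon/(n\tau)\le d/n$, and $\log(e+d/n)\le2\ell$. Hence
$$J\ge n(t)/2\qquad(t\ge t_0). \tag{11}$$

(a) The stated condition is $\tau(t)/h(t)\to0$ as $t\to0$. Assume it, and fix $\delta\in(0,1)$. If $t\ge t_0$ and $n(t)\ge\delta d$, then $h(t)\le1/(\delta d)$ and $\tau(t)/h(t)\ge\epsilon\delta$. This is impossible for large $d$. So for large $d$, both $G$ and $J$ are at most $d\delta\log(e/\delta)$, and $N=o(d)$.

Conversely, suppose $\tau(t)\ge\delta h(t)$ along a sequence $t\to0$. For $d=\lceil1/\tau(t)\rceil$, we have $t\ge t_0$ and $n(t)\ge\delta d/2$. By (11), $N$ is not $o(d)$.

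If $\mathbb EW<\infty$, then $w\,\mathbb P[W\ge w]\to0$, so the condition holds.

(b) Assume an exponential moment. For $t\le1$ we have $h(t)\asymp t$, $v(t)\asymp t^2$ and $\tau(t)\lesssim e^{-a/t}$. Hence $G\lesssim\log(ed)$. Also $n\lesssim1/t$, so $n\tau\le C'e^{-a'n}$ for constants $C',a'>0$ depending on $q$. Thus
$$a'n\le\log(C'/\epsilon)+\log\big(\epsilon/(n\tau)\big).$$
It follows that $J\lesssim\log(e/\epsilon)\log(ed)$, and so $N\lesssim\epsilon^{-2}\log(ed)$.

For the converse, fix $\epsilon$ and let the constants depend on it. We may assume that $W$ is unbounded. For small $t$, take $d=\lceil\epsilon/\tau(t)\rceil$, so that $t\ge t_0$. By (11), $\min(d,1/h(t))\lesssim\log(ed)$. Since $d\to\infty$ as $t\to0$, for all small $t$ we get
$$\tau(t)\le e^{-c'/h(t)}\le C'h(t)^2. \tag{12}$$
The function $H(w)=\mathbb E\min(W,w)=wh(1/w)$ therefore satisfies $H'(w)=\tau(1/w)\le C'H(w)^2/w^2$ for large $w$. Integrating $H'/H^2$ from $w$ to $\infty$ gives
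$$\frac1{\mathbb EW}\ge\frac1w\Big(\frac1{h(1/w)}-C'\Big),$$
which is positive for large $w$. Thus $\mathbb EW<\infty$ and $h(t)\le t\,\mathbb EW$. Substituting this into the first inequality of (12) shows that $W$ has an exponential tail. ∎

### A.4. Proof of Lemma 5

Keep the normalization of A.3. For $t\le1$, integrating the tail gives
$$\tau(t)\asymp t^\alpha,\qquad h(t)\asymp t^{\min(\alpha,1)},\qquad v(t)\asymp t^{\min(\alpha,2)}.$$
In particular $t_0\asymp(\epsilon/d)^{1/\alpha}$.

If $\alpha<1$, choose $t\le1$ with $\tau(t)=1/(2d)$. Then $t\ge t_0$, $n(t)\asymp d$ and $G\gtrsim d$. By (2), $N\asymp d\epsilon^{-2}$.

Let $\alpha>1$, so that $n(t)\asymp\min(d,1/t)$ for $t\le1$. Put $H=d^{2-\alpha}$ if $\alpha<2$, and $H=\log(ed)$ if $\alpha>2$. We must show that
$$N\asymp H/\epsilon^2+1/(\epsilon t_0).$$

For the upper bound, $n^2v\lesssim n^{\max(2-\alpha,0)}$ gives $G\lesssim H$. Next, for $t_0\le t\le1$,
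$$\ell=1+\log\frac\epsilon{n\tau}+\log\frac{\tau(t)}{\tau(t_0)}.$$
So the ratio defining $J$ is at most
$$n\Big(2+\log\frac{\tau(t)}{\tau(t_0)}\Big)\lesssim\frac{1+\log(t/t_0)}t\le\frac1{t_0}.$$
Hence $J\lesssim1/t_0+\log(ed)$, and the upper bound follows.

For the lower bound, note that
$$\frac{d^{2-\alpha}}{\epsilon^2}\asymp\frac{(dt_0)^{1-\alpha}}{\epsilon t_0}. \tag{13}$$
If $t_0\ge1/d$, then (11) gives $N\gtrsim1/(\epsilon t_0)$. If $t_0<1/d$, the choice $t=1/d$ gives $G\gtrsim d^{2-\alpha}$. In either case, (13) shows that $N\gtrsim d^{2-\alpha}/\epsilon^2+1/(\epsilon t_0)$. Finally, $N\ge\epsilon^{-2}\log(ed)$ by (2). ∎

### A.5. Proof of Lemma 6

Here $q(w)=\frac\beta{2\sqrt\pi}w^{-3/2}e^{-\beta^2/(4w)}$, so $\mathbb Ee^{-tW}=e^{-\beta\sqrt t}$ and $\tau(t)=\operatorname{erf}(\beta\sqrt t/2)$.

By (2), $N\le2d/\epsilon^2$. For $s\ge8d$, apply Theorem 3(a) with $\epsilon=\sqrt{2d/s}$. For smaller $s$, use $\mathcal E_s\le1$. This proves the upper bound.

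For the lower bound, let $t=(\beta d)^{-2}$. Concavity gives $\tau(t)\ge\operatorname{erf}(1/2)/d\ge1/(2d)$, so $t\ge t_0$ for every $\epsilon\le1/2$. Moreover $h(t)\le(1-e^{-1/d})/(1-1/e)\le2/d$, so $n(t)\ge d/2$. Also
$$\operatorname{Var}U=e^{-\sqrt2/d}-e^{-2/d}\ge c/d.$$
Thus $n^2\ell\operatorname{Var}U\ge cd$.

For $s\ge8d$, Lemma 12 applies with $\epsilon=\sqrt{2d/s}$ and a universal $\kappa$. It gives expected error at least $c\sqrt{d/s}$ on $\sigma\in\{0,t\}^d$. These $\sigma$ arise from the inputs $\mathbf x=\mathbf z=\sigma/2$, which lie in the stated cube. The expected error on the cube is nonincreasing in $s$, which covers $s<8d$. ∎

### A.6. Proof of Lemma 7

Here $q(w)=\lambda e^{-\lambda w}$. By scale invariance, Lemma 4(b) and (2),
$$\epsilon^{-2}\log(ed)\le N\le C_1\epsilon^{-2}\log(ed)$$
with a universal $C_1$. For the upper bound, apply Theorem 3(a) with $\epsilon=\sqrt{C_1\log(ed)/s}$ if this is at most $1/2$, and use $\mathcal E_s\le1$ otherwise. For the lower bound, apply Theorem 3(b) with $\epsilon=\min\{1/2,\sqrt{\log(ed)/s}\}$. The constant $\rho$ does not depend on $\lambda$.

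For the last assertion we use Alon's theorem [1]. It states that a real $d\times d$ matrix with diagonal entries at least $1/2$ and off-diagonal entries at most $\eta$ in absolute value, where $1/(2\sqrt d)\le\eta<1/4$, has rank at least $c\log d/(\eta^2\log(1/\eta))$.

On the points $\lambda\mathbf e_1,\dots,\lambda\mathbf e_d$, the kernel equals $1/3$ on the diagonal and $1/4$ off it. The matrix with entries $12\langle\Psi(\lambda\mathbf e_i),\Psi(\lambda\mathbf e_j)\rangle-3$ therefore satisfies the hypothesis with $\eta=12\epsilon$. Its rank is at most $s+1$. ∎

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

[2] C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[3] M. Blanchard and V. Voráček. Tight bounds for local Glivenko–Cantelli. In *Algorithmic Learning Theory*, 2024. arXiv:2308.01896.

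[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] D. Cohen and A. Kontorovich. Local Glivenko–Cantelli. In *Conference on Learning Theory*, 2023. arXiv:2209.04054.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[7] E. Giné and J. Zinn. Some limit theorems for empirical processes. *Annals of Probability*, 12:929–989, 1984.

[8] S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In *Neural Information Processing Systems*, 2008.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] Y. Mukuta, Y. Ushiku, and T. Harada. Alternating circulant random features for semigroup kernels. In *AAAI Conference on Artificial Intelligence*, 2018.

[11] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Neural Information Processing Systems*, 2007.

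[12] B. K. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. In *Neural Information Processing Systems*, 2015. arXiv:1506.02155.

[13] D. J. Sutherland and J. Schneider. On the error of random Fourier features. In *Uncertainty in Artificial Intelligence*, 2015.

[14] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[15] J. Yang, V. Sindhwani, Q. Fan, H. Avron, and M. W. Mahoney. Random Laplace feature maps for semigroup kernels on histograms. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2014.
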